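\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\title{Bounding Linear Regions of Deep Neural Networks with a Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the upper bound of Serra, Tjandraatmadja, and Ramalingam on the number of linear regions of a deep rectifier network. We give (i) a short, self-contained proof of the bound for all widths, depths, and weights; (ii) an interpretation of its formula as a count of sets of neurons; and (iii) an explicit one-layer network that attains it. In the proof, two players write an activation pattern, one neuron at a time. By a known identity, the network has exactly as many regions as there are sets of neurons that one player can hand to the other and still force a realizable pattern. A single linear dependence then limits the sizes of these sets. The argument needs neither Zaslavsky's theorem nor a recurrence over the layers.
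\end{abstract}

\section{Introduction}

Many of the deep neural networks (\textsc{DNN}s) used in practice are built from rectified linear units (ReLUs). Such a network computes a piecewise linear function, and the number of pieces, or linear regions, is a common measure of what its architecture can express. Bounds on this number show how depth and width contribute to expressiveness.

\citet{Pascanu2013} and \citet{Montufar2014} showed that the number of regions can grow exponentially with depth. Upper bounds were given by \citet{Montufar2014}, \citet{Raghu2017}, and \citet{Montufar2017}. The main theorem of \citet{Serra2018} improves on these by using the fact that an inactive neuron leaves fewer dimensions for all later layers to work with. \citet{Hinz2019} rederive that theorem in a framework that propagates histograms of dimensions through the network. Within this framework, \citet{Xie2020} and \citet{Hinz2021} obtain sharper bounds from a recursion that adds one hyperplane at a time.

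These proofs share a plan. They bound the cells that one layer cuts out of a region, sort the cells by dimension, replace the resulting distribution by a worst case, and iterate over the layers. We keep the observation about inactive neurons, but replace the whole plan by a counting identity that is applied once, to the entire network. The identity is due to \citet{Anstee2002}, and its formulation as a game is essentially the Boolean case of the lex game of \citet{Felszeghy2006}. To our knowledge, it has not been applied to the regions of deep networks before.

\medskip\noindent
{\bf Main Contributions}

\begin{itemize}
\item We prove the upper bound in Theorem~1 of \citet{Serra2018} from two elementary lemmas, each proved here in a few lines. No assumption is made on the weights. The refinement for weight matrices of small rank follows in the same way. (See Section~\ref{sec:upper}.)
\item We identify what the formula counts. The number of regions equals the number of \emph{safe} sets of neurons, and the formula counts the sets that pass a size test that every safe set passes. (See Sections~\ref{sec:background} and~\ref{sec:upper}.)
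\item We prove the remaining claim of that theorem, tightness for one layer, with explicit weights and without results on hyperplane arrangements. (See Section~\ref{sec:one}.)
\end{itemize}

\section{Notations and Background}\label{sec:background}

A rectifier network has an input $\mathbf{x}\in\mathbb{R}^{n_0}$ and hidden layers of widths $n_1,\ldots,n_L$. With weight matrices $W^l\in\mathbb{R}^{n_l\times n_{l-1}}$ and biases $\mathbf{b}^l\in\mathbb{R}^{n_l}$, it computes
\[
\mathbf{h}^0=\mathbf{x},\qquad
\mathbf{g}^l=W^l\mathbf{h}^{l-1}+\mathbf{b}^l,\qquad
\mathbf{h}^l=\max\{0,\mathbf{g}^l\}\qquad (l=1,\ldots,L),
\]
and its output is a linear function of $\mathbf{h}^L$. We number the $N=n_1+\cdots+n_L$ neurons layer by layer, starting with layer~1.

\medskip\noindent
{\bf Activation Pattern:} The \emph{sign word} of a real vector has a 1 where the entry is positive and a 0 where it is negative or zero. The activation pattern of $\mathbf{x}$ is the sign word of $(\mathbf{g}^1,\ldots,\mathbf{g}^L)$. We write it as $(\mathbf{z}^1,\ldots,\mathbf{z}^L)\in\{0,1\}^N$, so that $\mathbf{h}^l=\operatorname{diag}(\mathbf{z}^l)\,\mathbf{g}^l$.

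\begin{defn}\label{def:region}
A linear region is a nonempty set consisting of all inputs with a given activation pattern.
\end{defn}

This is the definition used by \citet{Serra2018}, and it includes regions with empty interior. Counting regions thus means counting the words that occur as activation patterns.

\medskip\noindent
{\bf The Game:} Fix a set of words $P\subseteq\{0,1\}^N$ and a set of positions $T\subseteq\{1,\ldots,N\}$. Two players write a word of $N$ bits from left to right, each seeing all earlier bits. \emph{Spoiler} writes the bits at the positions in $T$, and \emph{Builder} writes the others. Builder wins if the finished word lies in $P$.

\begin{defn}
The set $T$ is safe for $P$ if Builder has a winning strategy.
\end{defn}

For example, the network $h^1=\max\{0,x\}$, $h^2=\max\{0,1-h^1\}$ has three regions, with patterns $P=\{01,11,10\}$. It also has three safe sets. Builder wins for $T=\emptyset$, $\{1\}$, and $\{2\}$ by always writing 1, whereas for $T=\{1,2\}$ Spoiler wins by writing $00$.

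\section{A Simpler Proof for Rectifier Networks}

\citet{Montufar2014} bound the number of regions by $2^N$, which is the number of all sets of neurons. \citet{Montufar2017} lowers this to $\prod_{l}\sum_{j\le d_l}\binom{n_l}{j}$ with $d_l=\min\{n_0,\ldots,n_l\}$, which is the number of sets with at most $d_l$ neurons in each layer $l$. We read the bound of \citet{Serra2018} in the same way.

\subsection{The Upper Bound on the Number of Linear Regions}\label{sec:upper}

\begin{thm}[\citealp{Serra2018}]\label{thm:main}
A rectifier network with input dimension $n_0$ and hidden layers of widths $n_1,\ldots,n_L$ has at most
\[
\sum_{(j_1,\ldots,j_L)\in J}\ \prod_{l=1}^L\binom{n_l}{j_l}
\]
linear regions, where $J$ consists of the integer vectors that satisfy
\[
0\le j_l\le\min\{n_0,\ n_1-j_1,\ \ldots,\ n_{l-1}-j_{l-1},\ n_l\}\qquad (l=1,\ldots,L).
\]
For $L=1$, some network attains the bound.
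\end{thm}

Both parts of the formula have a meaning in the game:
\begin{enumerate}
\item \textbf{The binomial coefficients.} The index $j_l$ is the number of Spoiler's neurons in layer $l$. The product counts the ways to choose these neurons.
\item \textbf{The bottleneck.} Spoiler can switch off its $j_k$ neurons in layer $k$. Only $n_k-j_k$ variables then pass through that layer, and these cannot give arbitrary signs to more than $n_k-j_k$ neurons of a later layer.
\end{enumerate}

The proof uses two known lemmas. The first turns a count of words into a count of sets. It is Theorem~1.4 of \citet{Anstee2002}, where the positions are read in the opposite order and safe sets are called \emph{order shattered}; see also \citet{Sali2026}. The induction is the one familiar from the Sauer--Shelah lemma in the form of \citet{Pajor1985}.

\begin{lem}\label{lem:count}
Every $P\subseteq\{0,1\}^N$ has exactly $|P|$ safe sets.
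\end{lem}
\begin{proof}
We use induction on $N$. If $N=0$, the only set of positions is $\emptyset$, and it is safe exactly when $P$ contains the empty word. If $N\ge1$, let $P_a=\{w: aw\in P\}$ for $a\in\{0,1\}$, and let $A_a$ be the family of subsets of $\{2,\ldots,N\}$ that are safe for $P_a$. Take $U\subseteq\{2,\ldots,N\}$. Then $U$ is safe for $P$ if and only if $U\in A_0\cup A_1$, since Builder picks the first bit. Likewise, $U\cup\{1\}$ is safe if and only if $U\in A_0\cap A_1$, since Spoiler picks it. Hence the number of safe sets is
\[
|A_0\cup A_1|+|A_0\cap A_1|=|A_0|+|A_1|=|P_0|+|P_1|=|P|.\qedhere
\]
\end{proof}

The second lemma is the standard bound on the VC dimension of linear classifiers \citep{Dudley1978,Wenocur1981}.

\begin{lem}\label{lem:miss}
Let $f_1,\ldots,f_m$ be affine functions on $\mathbb{R}^d$, where $m>d\ge0$. Then some word in $\{0,1\}^m$ is not the sign word of $(f_1(\mathbf{u}),\ldots,f_m(\mathbf{u}))$ for any $\mathbf{u}\in\mathbb{R}^d$.
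\end{lem}
\begin{proof}
The linear parts are dependent, so some nontrivial combination $\sum_i c_if_i$ is constant. Negating it if necessary, we may assume that $I=\{i:c_i>0\}$ is nonempty. If $f_i(\mathbf{u})>0$ exactly for $i\in I$, then the combination is positive at $\mathbf{u}$. If $f_i(\mathbf{u})>0$ exactly for $i\notin I$, then it is at most zero. So these two sign words cannot both occur.
\end{proof}

It remains to give Spoiler a strategy.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $P$ be the set of activation patterns of the network, and let $T$ be safe for $P$. Let $T_l$ be the part of $T$ in layer $l$, put $T_0=\emptyset$, and write $j_l=|T_l|$. We claim that
\begin{equation}\label{eq:test}
j_l\le n_k-j_k\qquad\text{whenever } 0\le k<l\le L.
\end{equation}

Suppose that this fails for some $k<l$. Spoiler writes 0 at all of its positions before layer $l$. When play reaches layer $l$, the bits $\mathbf{z}^1,\ldots,\mathbf{z}^{l-1}$ are known, and every input whose pattern begins with them satisfies
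\[
h^k_i=0\quad(i\in T_k),\qquad\qquad
\mathbf{h}^r=\operatorname{diag}(\mathbf{z}^r)\,(W^r\mathbf{h}^{r-1}+\mathbf{b}^r)\quad(k<r<l).
\]
Substituting these equations into $\mathbf{g}^l=W^l\mathbf{h}^{l-1}+\mathbf{b}^l$ expresses the $j_l$ values $(g^l_i)_{i\in T_l}$ as affine functions of the $n_k-j_k$ variables $(h^k_i)_{i\notin T_k}$. The functions are determined by the network and the bits already written. Since $j_l>n_k-j_k$, Lemma~\ref{lem:miss} gives a sign word that they never take, and Spoiler writes that word on $T_l$. Whatever the remaining bits are, no input has the finished word as its pattern. This contradicts the safety of $T$ and proves~\eqref{eq:test}.

Together with $0\le j_l\le n_l$, condition~\eqref{eq:test} says precisely that $(j_1,\ldots,j_L)\in J$. Each such vector arises from $\prod_l\binom{n_l}{j_l}$ sets of neurons. So the sum in the theorem bounds the number of safe sets, which is $|P|$ by Lemma~\ref{lem:count}.
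\end{proof}

\citet{Serra2018} also remark that the condition $j_l\le\operatorname{rank}(W^l)$ can be added to $J$. This follows from the same move. The vector $\mathbf{g}^l$ lies in a fixed affine subspace of dimension $\operatorname{rank}(W^l)$, so its entries are affine functions of that many variables. If $j_l$ is larger, Lemma~\ref{lem:miss} again gives Spoiler a winning word on $T_l$.

\subsection{The Case of One Layer}\label{sec:one}

For $L=1$, $n_0=d$, and $n_1=n$, the bound is the number of subsets of $\{1,\ldots,n\}$ with at most $d$ elements. Its tightness is classical \citep[see][]{Zaslavsky1975}. We verify it with the usual choice of weights on the moment curve.

\begin{proof}[Proof of tightness in Theorem~\ref{thm:main}]
Identify $\mathbf{x}\in\mathbb{R}^d$ with the monic polynomial $p(t)=t^d+x_dt^{d-1}+\cdots+x_1$, and set $g^1_i=p(i)$ for $i=1,\ldots,n$. Each $g^1_i$ is affine in $\mathbf{x}$. For $U\subseteq\{1,\ldots,n\}$ with $|U|\le d$, take the input
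\[
p(t)=t^{\,d-|U|}\prod_{a\in U}\bigl(t-a-\tfrac12\bigr).
\]
Then $p(i)$ is positive if $|U\cap\{i,\ldots,n\}|$ is even, and negative otherwise. These $n$ parities determine $U$, so different sets $U$ give different activation patterns.
\end{proof}

Some authors merge adjacent regions on which the output is the same affine function. Merging cannot increase the count, so the upper bound still holds. The construction also remains tight if its output is $\sum_i h^1_i$. Indeed, near each input above, the set of active neurons is the unique $S$ that maximizes $\sum_{i\in S}g^1_i$, so the regions carry different affine functions.

\section{Discussion}

The proof of \citet{Serra2018} starts from the count of cells in a hyperplane arrangement \citep{Zaslavsky1975} and adapts it through three lemmas on rank. It then sets up a recurrence in the layer and the dimension, assigns the largest possible activation sets to the regions, and unrolls the result. The worst-case step relies on monotonicity in the dimension, which the histogram proofs make explicit through a partial order \citep{Hinz2019,Xie2020,Hinz2021}. The proof above counts no cells and compares no distributions of dimensions. The number $n_k-j_k$ depends only on $T$, so the actual number of active neurons in a region never has to be tracked. The only induction is the one in Lemma~\ref{lem:count}, which does not involve the network.

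For one layer, our argument reduces to the known link between hyperplane arrangements and VC dimension \citep{Gartner1994,Moran2012}. For several layers, the order of play is essential. The lemma of \citet{Pajor1985} bounds $|P|$ by the number of \emph{shattered} sets, those on which $P$ shows every combination of bits, and such sets can violate~\eqref{eq:test}. For instance, with $n_0=1$ and $\mathbf{h}^1=(\max\{0,x\},\max\{0,-x\})$, the second layer can compute $\mathbf{g}^2=(x,|x|-1)$, which takes all four sign words. In the game, Builder must commit to the earlier layers before Spoiler moves in a later one, and this commitment is what makes the later layer affine.

Finally, Theorem~\ref{thm:main} is not tight for every architecture, and we do not recover the sharper bounds of \citet{Xie2020} and \citet{Hinz2021}. Since Lemma~\ref{lem:count} is an equality, the gap between the bound and the true count for a given network is exactly the number of unsafe sets that satisfy~\eqref{eq:test}. It would be interesting to know how much of this gap other simple strategies for Spoiler can close.

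\end{document}
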